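\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\title{Sharp jackknife bootstrap bounds for general symmetric statistics in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the jackknife multiplier bootstrap for an arbitrary symmetric statistic of iid observations with values in $\R^d$. The target is the expectation of the statistic. We assume neither a dominant H\'ajek projection nor a limit law, and we prove two kinds of results.

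First, suppose that the jackknife covariance matrix concentrates entrywise and that no single observation is influential, both up to inverse powers of $\log d$. Then simultaneous confidence intervals of nominal level $1-\alpha$ have coverage at least $1-2\alpha-o(1)$, even if the statistic is far from Gaussian. Under a bounded interaction condition and a lower bound on the expected jackknife variances, this allows $\log d=o(n^{1/5})$. The factor $2$ in the underlying tail comparison cannot be replaced by a smaller constant.

Second, assume only integrability. For every nontrivial law of the multipliers and every $n$, we find the exact smallest factor by which the bootstrap must be inflated to dominate the sampling error in convex order, for all statistics in all dimensions. For Gaussian multipliers it is $(1+o(1))\sqrt{8\log n}$, and it is of order $\sqrt{\log 2r}$ over U-statistics of order $r$. For an explicit arcsine scheme it is below $\pi$, and no scheme of the same variance does better. This extends the Efron--Stein inequality to every norm with a sharp constant. We apply the results to threshold selection and to simultaneous inference on the prediction errors of many nearest neighbor classifiers.
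\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent and identically distributed (iid) elements of a measurable space $S$. Let $h:S^{n-1}\to\R^d$ be measurable, integrable and invariant under permutations of its arguments. One may think of $h$ as any estimator or algorithm that is run on $n-1$ observations. Write $H_i$ for its value when $X_i$ is left out, and put
\begin{equation}\label{eq:def}
\theta=\E H_1,\quad U=\frac1n\sum_{i=1}^nH_i,\quad T=U-\theta,\quad J_i=U-H_i,\quad \hat\Gamma=\sum_{i=1}^nJ_iJ_i^\top .
\end{equation}
We call the $J_i$ the jackknife scores and $\hat\Gamma$ the jackknife covariance matrix. Our goal is to control the error $T$ by the computable vector
\begin{equation}\label{eq:boot}
T^w=\sum_{i=1}^nw_iJ_i ,
\end{equation}
where the weights $w=(w_1,\dots,w_n)$ are independent of the data. For iid $N(0,1)$ weights we write $T^\sharp$. This is the \emph{jackknife Gaussian multiplier bootstrap}. Three examples show the scope of the setting.

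\begin{exmp}\label{ex:ustat}
We say that $h$ has \emph{order $r$} if it is the average of an integrable symmetric kernel over all $r$-subsets of its arguments. Then $U$ is the U-statistic with the same kernel on the full sample. For $r=2$, $T^\sharp$ is a deterministic multiple of the bootstrap proposed by Chen \cite{chen}. Every $h$ has order $n-1$.
\end{exmp}

\begin{exmp}\label{ex:nn}
Let $h_j$ be the leave-one-out error of a nearest neighbor classifier that uses the $j$th of $d$ feature maps. Then $\theta_j$ is the expected prediction error of that classifier. If the labels are fair coins independent of the features, the H\'ajek projection of $h$ vanishes identically.
\end{exmp}

\begin{exmp}
Let $h$ be a regression estimator with a number of coefficients proportional to $n$. Deleting one observation hardly changes the ratio of parameters to observations, whereas subsampling changes it. In this regime the jackknife variance is inconsistent and errs upward \cite{ekp}.
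\end{exmp}

Chen \cite{chen} asked how the dimension affects U-statistics and how inference can be carried out as $d\to\infty$. His answer for non-degenerate kernels of order two has two parts. One approximates $T$ by a Gaussian vector through the H\'ajek projection. The other shows that $\hat\Gamma$ concentrates. For general $h$ the first part is unavailable, and its conclusion can be false. The classical substitute is the inequality $\Var(H_{1j})\le\E\hat\Gamma_{jj}$ of Efron and Stein \cite{es}. It holds for every statistic, but variances alone cannot calibrate a maximum over many coordinates. This leads to our questions: \emph{what do the leave-one-out values reveal about the error when nothing is known about the form of $h$, and how much of this survives in high dimensions?}

Our first contribution is to show that the Gaussian approximation can be dispensed with, at the price of a factor $2$ in the level. Scale the coordinates so that $\hat\Gamma$ is near a correlation matrix $\Gamma$. Let $\Delta$ be the expected largest entry of $|\hat\Gamma-\Gamma|$, and let $\delta$ be the $L^2$ norm of the largest $|J_{ij}|$. Theorem \ref{thm:gauss} states that for $Y\sim N(0,\Gamma)$ and every hyperrectangle $A$,
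\[
\Prob(T\notin A)\le 2\,\Prob(Y\notin A)+C\{\Delta\log^2(4d)+\delta\log^{5/2}(4d)\}^{1/3}.
\]
The bound involves $h$, $n$ and the data distribution only through the jackknife scores. Theorem \ref{thm:cover} deduces that the usual bootstrap intervals have simultaneous coverage at least $1-2\alpha$, up to the same remainder.

Our second contribution needs no condition beyond integrability. For any weights that are not almost surely all equal, Theorem \ref{thm:exact} identifies the smallest $\kappa$ such that
\begin{equation}\label{eq:cx}
\E\phi(T)\le\E\phi(\kappa T^w)\quad\text{for all convex }\phi,
\end{equation}
for all dimensions, all distributions and all statistics of order $r$. The answer is the value of an explicit extremal problem for polynomials of degree less than $r$. For arbitrary statistics ($r=n-1$), Theorems \ref{thm:pi} and \ref{thm:classical} give the following values.
\begin{center}
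\begin{tabular}{ll}
\hline
weights in \eqref{eq:boot} & smallest $\kappa$\\
\hline
multinomial or Bayesian & at least $\log n$\\
Gaussian & $(1+o(1))\sqrt{8\log n}$\\
arcsine (Section \ref{sec:arcsine}) & $\sum_{k=1}^{n-1}\{k(n-k)\}^{-1/2}<\pi$\\
\hline
\end{tabular}
\end{center}
The last value is the minimum over all weights with $\E\sum_iw_i^2\le n$. In particular, the arcsine weights satisfy $\E\|T\|\le\pi\,\E\|T^w\|$ for every integrable symmetric statistic and every norm.

In Section \ref{sec:apps} we derive, under a bounded interaction condition, a data-driven threshold that is valid for all $n$ and $d$. We also give simultaneous confidence intervals for Example \ref{ex:nn}. All our results are one-sided, as they must be in this generality (Remark \ref{rmk:two}). They concern $\theta=\E H_1$, so any bias of $h$ for another parameter has to be treated separately.

\emph{Relation to the existing literature.} Gaussian approximation over hyperrectangles for independent sums was developed in \cite{cck17,cckk22}; see \cite{cckk26} for sharp rates. The results of \cite{chen} were extended to U-processes in \cite{ck20} and to kernels of growing order in \cite{sck}, with a dominant H\'ajek projection in both cases. For fixed order, Imai and Koike \cite{ik} replace this requirement by conditions on contraction kernels. Cai and Hu \cite{ch} approximate canonical U-statistics of order two by Gaussian chaos. These papers give two-sided approximations, which are more precise than our bounds for the statistics they cover. For general scalar statistics, normal approximation under further conditions goes back to \cite{chatterjee}. The jackknife+ \cite{bcrt} also has a $1-2\alpha$ guarantee, but for predicting a new response.

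Inequalities like \eqref{eq:cx} are known for sample means \cite{abr}, and randomization inequalities for U-statistics hold with constants depending on the order \cite{dg}. The closest work comes from Banach space theory. Pisier \cite{pisier} proved a version of \eqref{eq:cx} on the discrete cube, with Rademacher weights and a constant of order $\log n$. Talagrand \cite{tal} showed that this order is necessary. Ivanisvili, van Handel and Volberg \cite{ivv} removed the logarithm by using two-valued weights with a random bias, and \cite{esk} treats biased cubes. Our arcsine weights are an analogue of the weights in \cite{ivv}, and our extremal statistic is modeled on Talagrand's example. Those results use derivatives obtained by flipping a coordinate. Here the sample space and distribution are arbitrary, only deletions are used, and the constant is exact for every weight law, order and sample size.

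The factor $2$ has a Gaussian antecedent. A centered $1$-Lipschitz image of a standard Gaussian vector is the average of two standard Gaussian vectors \cite[Lemma 2.4]{song}; see also \cite{eldan}. We borrow from that argument the idea of completing a martingale with conditionally symmetric noise.

\emph{Notations and definitions.} We write $|\cdot|_\infty$ for the largest absolute entry of a vector or matrix, $|\cdot|_1$ for the sum of the absolute entries, and $\|\cdot\|_{\rm op}$ for the spectral norm. For symmetric matrices, $\langle V,W\rangle=\operatorname{tr}(VW)$, and $V\preceq W$ means that $W-V$ is positive semidefinite. A hyperrectangle is a product of closed, possibly unbounded, intervals. We put $X_1^k=(X_1,\dots,X_k)$ and $L=\log(4d)$, and $\Phi$ is the standard normal distribution function. The symbols $\Prob_w$ and $\E_w$ refer to the weights, with the data held fixed. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. We assume $n\ge4$.

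\section{Gaussian domination}\label{sec:gauss}

Let $\Gamma$ be any deterministic positive semidefinite $d\times d$ matrix with unit diagonal, and let $Y\sim N(0,\Gamma)$. Define
\begin{equation}\label{eq:varpi}
\Delta=\E|\hat\Gamma-\Gamma|_\infty,\qquad
\delta=\Big(\E\max_{i\le n}|J_i|_\infty^2\Big)^{1/2},\qquad
\varpi=(\Delta L^2+\delta L^{5/2})^{1/3}.
\end{equation}
The unit diagonal is a choice of scale. The natural choice is to divide $h_j$ by $(\E\hat\Gamma_{jj})^{1/2}$ and then take $\Gamma=\E\hat\Gamma$. The matrix $\Gamma$ may be singular, and it need not be close to $\Cov(T)$.

\begin{thm}[{\bf Main result I}: Gaussian domination for symmetric statistics]\label{thm:gauss}
There is an absolute constant $C$ such that for every hyperrectangle $A\subset\R^d$,
\begin{equation}\label{eq:main}
\Prob(T\notin A)\le2\,\Prob(Y\notin A)+C\varpi .
\end{equation}
\end{thm}

\begin{rmk}[Optimality of the factor $2$]\label{rmk:two}
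Let $d=1$, let the $X_i$ be independent random signs, and let $m=\lfloor n^{1/4}\rfloor$. Take
\[
h(x)=n^{-1/2}\operatorname{dist}(x_1+\dots+x_{n-1},\,2m\mathbb Z).
\]
Then $|J_i|\le2n^{-1/2}$. With probability tending to one, $\sum_{i\le n}X_i\notin m\mathbb Z$. On that event $J_i=\pm n^{-1/2}(X_i-\bar X)$ with a common sign, so $\hat\Gamma=1-\bar X^2$. Thus $\varpi\to0$, while $|T|\le n^{-1/4}$. Hence $\varpi\to0$ does not imply a Gaussian approximation. For $A=(-\infty,-s]$ with $s>0$, we have $\Prob(T\notin A)\to1$ and $\Prob(Y\notin A)=\Phi(s)$. Letting $s\downarrow0$ shows that no constant below $2$ works in \eqref{eq:main}. This example does not settle whether a smaller factor is possible when $\Prob(Y\notin A)$ is small, and we leave that question open.
\end{rmk}

The following bounded interaction condition, in the spirit of \cite{mp}, is one way to control $\varpi$. Let $J_i^{(l)}$ be the scores computed after $X_l$ is replaced by an independent copy.
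\begin{enumerate}
\item[(S)] There is a number $b$ such that almost surely, for all $j\le d$ and $l\le n$,
\[
\max_{i\le n}|J_{ij}|\le b\qquad\text{and}\qquad\sum_{i=1}^n|J_{ij}-J_{ij}^{(l)}|\le b .
\]
\end{enumerate}
Condition (S) lets one observation change a few scores by their full size, so it does not force $h$ to be nearly linear. It holds with $b$ of order $1/n$ for bounded kernels of fixed order, and also in Example \ref{ex:nn}; see Section \ref{sec:nn}.

\begin{prop}\label{prop:S}
Assume (S) and $\sigma_j^2:=\E\hat\Gamma_{jj}>0$ for all $j$. Put $B_n=\sqrt n\,b/\min_j\sigma_j$. Then the statistic $(h_j/\sigma_j)_{j\le d}$, with $\Gamma$ its expected jackknife covariance matrix, satisfies
\[
\varpi\le C\left(\frac{B_n^4L^5}{n}\right)^{1/6}.
\]
\end{prop}

\section{Bootstrap bounds}\label{sec:boot}

We first treat confidence intervals when $\varpi$ is small. We then drop all conditions on the scores and compare the different choices of weights.

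\subsection{Gaussian multiplier bootstrap with a stable jackknife covariance matrix}

Let $\hat s_j=\hat\Gamma_{jj}^{1/2}$. For $\alpha\in(0,1)$, define the bootstrap critical value
\[
\hat c_\alpha=\inf\big\{t\ge0:\ \Prob_w(|T_j^\sharp|\le t\hat s_j\text{ for all }j)\ge1-\alpha\big\}.
\]

\begin{thm}[{\bf Main result II}: simultaneous coverage]\label{thm:cover}
There is an absolute constant $C$ such that for all $\alpha\in(0,1)$,
\[
\Prob\big(|U_j-\theta_j|\le\hat c_\alpha\hat s_j\text{ for all }j\le d\big)\ge1-2\alpha-C\varpi .
\]
Here $\varpi$ may be computed after multiplying the coordinates of $h$ by any positive constants.
\end{thm}

\begin{rmk}[The cost of the factor $2$]
To guarantee coverage $1-\alpha-C\varpi$, use $\hat c_{\alpha/2}$. The variable $\max_j|T_j^\sharp|/\hat s_j$, with $0/0=0$, is a $1$-Lipschitz function of the Gaussian weights. The Gaussian isoperimetric inequality therefore gives
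\[
\hat c_{\alpha/2}-\hat c_\alpha\le\Phi^{-1}(1-\alpha/2)-\Phi^{-1}(1-\alpha).
\]
At $\alpha=0.05$, each half-width grows by less than $0.32$ jackknife standard errors, whatever the dimension and the dependence.
\end{rmk}

\begin{rmk}[Stability cannot be dropped]
Take $d=1$, the kernel $x_1x_2$ and standard normal data. Then $(nT,n^2\hat\Gamma)$ converges in law to $(Z^2-1,4Z^2)$ with $Z\sim N(0,1)$. After scaling, $\delta\to0$ but $\Delta\not\to0$. The nominal $95\%$ interval misses $\theta$ with limiting probability $\Prob(|Z^2-1|>3.92|Z|)\approx0.19$, which exceeds $2\alpha$.
\end{rmk}

\subsection{Randomly reweighted jackknife with general weights}

Let $w$ be any integrable random vector in $\R^n$, independent of the data, whose entries are not almost surely all equal. Since $\sum_iJ_i=0$, only the centered weights $w_i-\bar w$ matter. For $I\subset\{1,\dots,n\}$ and $a\in\R^{n-1}$, put
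\[
w(I)=\sum_{i\in I}(w_i-\bar w),\qquad G_w(a)=\E\max_{1\le|I|\le n-1}a_{|I|}\,w(I).
\]
The function $G_w$ is sublinear. It is positive for $a\ne0$, because for a nonconstant $w$ the numbers $w(I)$ with $|I|=k$ take both signs. For $1\le r\le n-1$, let $\mathcal P_r$ be the space of vectors $(p(1),\dots,p(n-1))$, where $p$ is a real polynomial of degree less than $r$. Define
\begin{equation}\label{eq:kappa}
\kappa_{n,r}(w)=\max_{a\in\mathcal P_r\setminus\{0\}}\frac{a_1+\dots+a_{n-1}}{G_w(a)},\qquad\kappa_n(w)=\kappa_{n,n-1}(w).
\end{equation}
Note that $\mathcal P_{n-1}=\R^{n-1}$.

\begin{thm}[{\bf Main result III}: the exact domination constant]\label{thm:exact}
Let $1\le r\le n-1$ and $\kappa=\kappa_{n,r}(w)$.

(i) For every $d$, every distribution of the data, every integrable $h$ of order $r$ and every convex $\phi:\R^d\to\R$,
\[
\E\phi(T)\le\E\phi(H_n-\theta)\le\E\phi(\kappa T^w).
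\]

(ii) For every $0\le\kappa'<\kappa$, there are a distribution on a finite set, a dimension $d$ and an $h$ of order $r$ such that $\E\max_jT_j>\kappa'\,\E\max_jT_j^w$. If $w$ and $-w$ have the same law, the same holds with $|\cdot|_\infty$ in place of the maximum.
\end{thm}

Thus $\kappa_{n,r}(w)$ is the best constant that works in all dimensions at once. For a particular $d$ a smaller constant may suffice.

\subsection{The optimal weights}\label{sec:arcsine}

Let
\[
\pi_n=\sum_{k=1}^{n-1}\frac1{\sqrt{k(n-k)}} .
\]
Draw $K\in\{1,\dots,n-1\}$ with $\Prob(K=k)=\pi_n^{-1}\{k(n-k)\}^{-1/2}$, and then draw a uniformly random $K$-subset $I$ of $\{1,\dots,n\}$. The \emph{arcsine weights} are
\begin{equation}\label{eq:arcsine}
w_i=\frac{n\one\{i\in I\}-K}{\sqrt{K(n-K)}} .
\end{equation}
They satisfy $\sum_iw_i=0$ and $\sum_iw_i^2=n$, and their law is symmetric. One bootstrap draw splits the scores into two random groups and multiplies the difference of the group means by $\sqrt{K(n-K)}$. Its conditional covariance matrix is $n\hat\Gamma/(n-1)$, so it is on the same scale as $T^\sharp$.

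\begin{thm}[{\bf Main result IV}: a sharp Efron--Stein inequality in every norm]\label{thm:pi}
The arcsine weights have $\kappa_n(w)=\pi_n$, where $\pi_n<\pi$ and $\pi_n\to\pi$. In particular, for every integrable symmetric $h$, every norm on $\R^d$ and every $q\ge1$,
\[
\big(\E\|T\|^q\big)^{1/q}\le\pi_n\big(\E\|T^w\|^q\big)^{1/q}.
\]
Conversely, all weights with $\E\sum_iw_i^2\le n$ have $\kappa_n(w)\ge\pi_n$.
\end{thm}

For the customary weights, the constant grows with $n$.

\begin{thm}[Constants for the customary weights]\label{thm:classical}
(i) For iid $N(0,1)$ weights, $\kappa_n(w)=(1+o(1))\sqrt{8\log n}$ as $n\to\infty$. Moreover, for all $1\le r\le n-1$,
\[
c\sqrt{\log 2r}\le\kappa_{n,r}(w)\le C\sqrt{\log 2r}.
\]
(ii) If $w_i-\bar w\ge-c_0$ almost surely for all $i$, then $\kappa_n(w)\ge c_0^{-1}\log n$. This applies with $c_0=1$ to multinomial and Bayesian weights summing to $n$, and with $c_0=2$ to Rademacher weights.
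\end{thm}

By (i), the bootstrap of \cite{chen} satisfies $\E|T|_\infty\le C\sqrt{\log2r}\;\E|T^\sharp|_\infty$ for every integrable U-statistic of order $r$. No restriction is placed on the dimension or on the degeneracy of the kernel.

\section{Statistical applications}\label{sec:apps}

\subsection{Tuning parameter selection for thresholded estimators}

The bootstrap threshold in \cite{chen} rests on a Gaussian approximation, which restricts $d$. Under (S), Theorem \ref{thm:pi} yields a threshold with explicit constants and no such restriction.

\begin{cor}\label{cor:thr}
Assume (S), let $w$ be the arcsine weights, and for $\alpha\in(0,1)$ put
\[
\tau_*=\pi_n\E_w|T^w|_\infty+b\,(3+2\log n)\sqrt{\tfrac n2\log(1/\alpha)} .
\]
Then $\Prob(|U-\theta|_\infty\le\tau_*)\ge1-\alpha$ for all $n$ and $d$. Suppose further that $h$ takes values in the symmetric matrices and that $\theta$ has at most $\zeta$ nonzero entries per row. Then, on the same event, the estimator $\hat\theta_{jk}=U_{jk}\one\{|U_{jk}|>\tau_*\}$ satisfies $\|\hat\theta-\theta\|_{\rm op}\le2\zeta\tau_*$.
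\end{cor}

The first term of $\tau_*$ adapts to the dependence between coordinates. When $b=O(1/n)$, as for Kendall's tau, the second term is $O(n^{-1/2}\log n)$ for fixed $\alpha$ and does not involve $d$.

\subsection{Simultaneous inference for prediction errors}\label{sec:nn}

Let $X_i=(Z_i,y_i)$ with $y_i\in\{0,1\}$, and let $\varphi_1,\dots,\varphi_d$ be fixed maps from the feature space to $\R^s$. Let $h_j$ be the fraction of the $n-1$ points whose label differs from that of their nearest neighbor, where distances are Euclidean distances between the values of $\varphi_j$. Then $\theta_j$ is exactly the probability that the $j$th nearest neighbor classifier, trained on $n-2$ observations, misclassifies a new one.

\begin{cor}\label{cor:nn}
Suppose that each $\varphi_j(Z_1)$ has a Lebesgue density and that $\rho\le\Prob(y_1=1\mid Z_1)\le1-\rho$ for some $\rho>0$. Then, with a constant $C(s,\rho)$ depending only on $s$ and $\rho$,
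\[
\Prob\big(|U_j-\theta_j|\le\hat c_{\alpha/2}\hat s_j\text{ for all }j\le d\big)\ge1-\alpha-C(s,\rho)\left(\frac{L^5}{n}\right)^{1/6}.
\]
\end{cor}

No smoothness of the regression function is required, and the feature maps may be related in any way. The corollary includes the degenerate case of Example \ref{ex:nn}.

\section{Proof of the main results}

Section \ref{sec:mart} contains two lemmas for Theorem \ref{thm:gauss}. The remaining subsections follow the order of the results. We use four known facts.
\begin{enumerate}
\item[(F1)] \emph{Nazarov's inequality} \cite[Lemma A.1]{cck17}. If $Y$ is a centered Gaussian vector in $\R^q$, $q\ge2$, with unit variances, then $\Prob(|\max_j(Y_j-a_j)|\le\epsilon)\le C\epsilon\sqrt{\log q}$ for all $a\in\R^q$ and $\epsilon>0$.
\item[(F2)] \emph{Gaussian comparison} \cite[Proposition 2.1]{cckk22}. If $Y$ is as in (F1) and $Y'$ is centered Gaussian with $|\Cov(Y')-\Cov(Y)|_\infty\le v$, then $|\Prob(Y\le a)-\Prob(Y'\le a)|\le C\sqrt v\log q$ for all $a\in\R^q$.
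\item[(F3)] \emph{Sampling without replacement} \cite[Theorem 4]{hoeff}. The sum of a sample drawn without replacement from a finite population is dominated in convex order by the sum of a sample drawn with replacement.
\item[(F4)] \emph{Bounded differences} \cite{mcd}. If resampling any one $X_l$ changes $Z=Z(X_1^n)$ by at most $c_1$ almost surely, then $\E\ee^{\lambda(Z-\E Z)}\le\ee^{n\lambda^2c_1^2/8}$ for all $\lambda\in\R$.
\end{enumerate}

\subsection{A martingale bound and a smoothing inequality}\label{sec:mart}

Let $\F_k=\sigma(X_1^k)$. For $1\le k\le n-1$, define
\begin{gather*}
\xi_k=\E[H_n\mid\F_k]-\E[H_n\mid\F_{k-1}],\qquad V_k=\E[\xi_k\xi_k^\top\mid\F_{k-1}],\\
W_k=\frac1{n-k}\,\E\Big[\sum_{i=k}^nJ_iJ_i^\top\Bigm|\F_{k-1}\Big].
\end{gather*}
Then $T=\sum_k\xi_k+J_n$. The matrices $V_k$ need not concentrate. The next lemma shows that they lie below matrices that do.

\begin{lem}\label{lem:mart}
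Suppose that $\varpi\le1$. Then (a) $V_k\preceq W_k$ for all $k$, (b) $\E\max_k|\xi_k|_\infty\le4\delta$, and (c) $\sum_k\E|W_k-\Gamma/n|_\infty\le C(\Delta+\delta\sqrt L)$.
\end{lem}

\begin{proof}
Put $J_*=\max_i|J_i|_\infty$ and $h_k(x_1^k)=\E h(x_1^k,X_{k+1},\dots,X_{n-1})$. Since $J_k-J_n=H_n-H_k$,
\begin{equation}\label{eq:diff}
\E[J_k-J_n\mid\F_k,X_n]=h_k(X_1^{k-1},X_k)-h_k(X_1^{k-1},X_n).
\end{equation}
Integrating out $X_n$ gives $\xi_k=\E[J_k-J_n\mid\F_k]$. Hence $|\xi_k|_\infty\le2\E[J_*\mid\F_k]$, and (b) follows from Doob's $L^2$ inequality.

Given $\F_{k-1}$, the right side of \eqref{eq:diff} is the difference of two independent copies of $\xi_k$. Also, the $m=n-k+1$ vectors $J_k,\dots,J_n$ are conditionally exchangeable. By Jensen's inequality,
\[
2V_k\preceq\E[(J_k-J_n)(J_k-J_n)^\top\mid\F_{k-1}]
=\frac1{m(m-1)}\E\Big[\sum_{i,l\ge k}(J_i-J_l)(J_i-J_l)^\top\Bigm|\F_{k-1}\Big].
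\]
The double sum is $\preceq2m\sum_{i\ge k}J_iJ_i^\top$, which proves (a).

For (c), note first that $\varpi\le1$ implies $\Delta\le L^{-2}\le3/4$ and $\delta\le L^{-5/2}$. Since $n\delta^2\ge\E\hat\Gamma_{11}\ge1-\Delta$, we also have $n^{-1/2}\le2\delta$. Let $I_m$ be a uniformly random $m$-subset of $\{1,\dots,n\}$, independent of the data, and put
\[
\epsilon_m=\E\Big|\sum_{i\in I_m}J_iJ_i^\top-\frac mn\hat\Gamma\Big|_\infty .
\]
Jensen's inequality, exchangeability and the triangle inequality give
\begin{equation}\label{eq:D}
\sum_k\E|W_k-\Gamma/n|_\infty\le\sum_{m=2}^n\frac{\epsilon_m+m\Delta/n+1/n}{m-1}\le2\sum_{m=2}^n\frac{\epsilon_m}m+2\Delta+C\delta .
\end{equation}
The entries of a positive semidefinite matrix are bounded by its trace, so $\epsilon_m\le4dm/n$. For a second bound, condition on the data. For fixed $j,l$, the numbers $J_{ij}J_{il}$, $i\le n$, are bounded by $J_*^2$ and have mean square at most $J_*^2|\hat\Gamma|_\infty/n$. By (F3) and Bernstein's maximal inequality,
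\[
\epsilon_m\le C\,\E\big[J_*|\hat\Gamma|_\infty^{1/2}\sqrt{mL/n}+J_*^2L\big]\le C\big(\delta\sqrt{mL/n}+\delta^2L\big),
\]
where we used $\E|\hat\Gamma|_\infty\le2$. Apply the first bound for $m\le n\delta/d$ and the second for larger $m$. This gives
\[
\sum_m\frac{\epsilon_m}m\le C\big\{\delta+\delta\sqrt L+\delta^2L(1+\log(d/\delta))\big\}.
\]
Finally, $\delta L(1+\log(d/\delta))\le C(\delta L^2+\sqrt\delta\,L)\le C$. Substituting in \eqref{eq:D} proves (c).
\end{proof}

For the next lemma, let $\Gamma$ be a correlation matrix of size $2d$ and $Y\sim N(0,\Gamma)$. Fix $a\in\R^{2d}$ and $\epsilon>0$, and put $\beta=L/\epsilon$. As in \cite{cck17}, we smooth the maximum:
\[
\mu(z)=\max_j(z_j-a_j),\qquad F(z)=\beta^{-1}\log\sum_j\ee^{\beta(z_j-a_j)},\qquad\mu\le F\le\mu+\epsilon .
\]
Let $g:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\epsilon,\infty)$, with $|g^{(i)}|\le C\epsilon^{-i}$ for $i\le3$. Set $f=g\circ F$ and $f_t(x)=\E f(x+\sqrt t\,Y)$. Then
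\begin{equation}\label{eq:sandwich}
\one\{\mu\ge\epsilon\}\le f\le\one\{\mu>-\epsilon\}.
\end{equation}

\begin{lem}\label{lem:step}
Let $\eta$ be a centered random vector with $|\eta|_\infty\le\tau\le1/\beta$ and $V=\Cov(\eta)\preceq W$. Let $\nu\sim N(0,W-V)$ be independent of $\eta$. Then for all $x\in\R^{2d}$ and $t>0$,
\[
|\E f_t(x+\eta+\nu)-f_{t+1/n}(x)|\le\frac C{\epsilon^2}\Big\{\frac{\tau L^{3/2}}{n\sqrt t}+L|W-\Gamma/n|_\infty\Big\}.
\]
\end{lem}

\begin{proof}
The gradient $p=p(z)=\nabla F(z)$ is a probability vector. For $v\in\R^{2d}$, write $\bar v$ and $\Var_p(v)$ for the mean and variance of its entries under $p$. Then $\nabla^2F[v,v]=\beta\Var_p(v)$ and $|\nabla^2F|_1\le2\beta$, so $|\nabla^2f|_1\le CL/\epsilon^2$. Moreover,
\[
\nabla^3f[v,v,u]=g'''\bar v^2\bar u+\beta g''\{\Var_p(v)\bar u+2\Cov_p(v,u)\bar v\}+\beta^2g'\sum_jp_j(v_j-\bar v)^2(u_j-\bar u).
\]
We use $|\Cov_p(v,u)|\le|u|_\infty\Var_p(v)^{1/2}$, the bound $\beta\epsilon\ge1$, and the inequality of arithmetic and geometric means. They give
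\[
|\nabla^3f[v,v,u]|\le C|u|_\infty\one\{0\le F\le\epsilon\}\Big\{\epsilon^{-3}\sum_jp_jv_j^2+\epsilon^{-1}\beta^2\Var_p(v)\Big\}.
\]
If $|z'-z|_\infty\le\tau$, then $p(z')\le\ee^2p(z)$ entrywise. This also gives $\Var_{p(z')}(v)\le\ee^2\Var_{p(z)}(v)$, since $\Var_p(v)=\min_y\sum_jp_j(v_j-y)^2$. In addition, $0\le F(z')\le\epsilon$ implies $|\mu(z)|\le2\epsilon$. Therefore, for all $z',z''$ within sup-distance $\tau$ of $z$,
\begin{equation}\label{eq:hess}
|\nabla^2f(z')[v,v]-\nabla^2f(z'')[v,v]|\le C\tau\,v^\top Q(z)v,
\end{equation}
where
\[
Q(z)=\epsilon^{-3}\one\{|\mu(z)|\le2\epsilon\}\diag p(z)+\epsilon^{-1}\beta\nabla^2F(z)\succeq0 .
\]

Let $\zeta\sim N(0,V)$ and let $\eta'$ be a copy of $\eta$, with $\eta,\eta',\nu,\zeta,Y$ independent. For $s\in[0,1]$, put $z_s=x+\nu+\sqrt{1-s}\,\zeta+\sqrt t\,Y$ and $\psi(s)=\E f(z_s+\sqrt s\,\eta)$. Thus $\psi(1)=\E f_t(x+\eta+\nu)$. Since $\nu+\zeta\sim N(0,W)$, Gaussian interpolation between $N(0,W)$ and $N(0,\Gamma/n)$ gives
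\begin{equation}\label{eq:slepian}
|\psi(0)-f_{t+1/n}(x)|\le\tfrac12\sup_z|\nabla^2f(z)|_1\,|W-\Gamma/n|_\infty\le CL\epsilon^{-2}|W-\Gamma/n|_\infty .
\end{equation}
Using $\E\eta=0$ and Gaussian integration by parts in $\zeta$, we find
\[
\psi'(s)=\frac12\int_0^1\E\big\{\nabla^2f(z_s+u\sqrt s\,\eta)[\eta,\eta]-\nabla^2f(z_s+\sqrt s\,\eta')[\eta,\eta]\big\}\,du .
\]
By \eqref{eq:hess} and $V\preceq W$,
\begin{equation}\label{eq:psi}
|\psi'(s)|\le C\tau\langle\E Q(z_s),W\rangle\le\frac{C\tau}n\langle\E Q(z_s),\Gamma\rangle+C\tau\sup_z|Q(z)|_1\,|W-\Gamma/n|_\infty .
\end{equation}
Here $\tau|Q|_1\le\beta^{-1}(\epsilon^{-3}+2\beta^2/\epsilon)\le3L/\epsilon^2$. Because $\Gamma$ has unit diagonal, $\langle\diag p,\Gamma\rangle=1$. By (F1), applied conditionally on $\nu$ and $\zeta$, we have $\Prob(|\mu(z_s)|\le2\epsilon)\le C\epsilon\sqrt{L/t}$. Integration by parts in $Y$ gives
\[
\E\langle\nabla^2F(z_s),\Gamma\rangle=t^{-1/2}\,\E[p(z_s)^\top Y]\le t^{-1/2}\,\E\max_jY_j\le\sqrt{2L/t}.
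\]
Hence $\langle\E Q(z_s),\Gamma\rangle\le C\epsilon^{-2}L^{3/2}t^{-1/2}$. Integrating \eqref{eq:psi} over $s$ and adding \eqref{eq:slepian} proves the lemma.
\end{proof}

\subsection{Proof of results in Section \ref{sec:gauss}}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
We may assume $\varpi\le1$. Replace $h$ by $(h,-h)$ and $Y$ by $(Y,-Y)$, keeping $L=\log(4d)$. This preserves $\Delta$, $\delta$ and the conclusions of Lemma \ref{lem:mart}. It now suffices to treat $A=\{z\le a\}$ with $a\in\R^{2d}$, since infinite endpoints follow by monotone limits.

\emph{Step 1: truncation.} We use the decomposition of Davis \cite{davis}. Let $\xi_k^*=\max_{l\le k}|\xi_l|_\infty$, with $\xi_0^*=0$, and let $E_k=\{|\xi_k|_\infty\le2\xi_{k-1}^*\}$. Put
\[
\xi_k'=\xi_k\one_{E_k}-\E[\xi_k\one_{E_k}\mid\F_{k-1}],\qquad\eta_k=\xi_k'\one\{4\beta\xi^*_{k-1}\le1\},\qquad M=\sum_{k=1}^{n-1}\eta_k .
\]
The $\eta_k$ are martingale differences. They satisfy $|\eta_k|_\infty\le\tau_k:=\min(4\xi_{k-1}^*,1/\beta)$, where $\tau_k$ is $\F_{k-1}$-measurable and $\E\tau_k\le16\delta$. Their conditional covariance matrices obey $V_k'\preceq V_k\preceq W_k$.

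Outside $E_k$ we have $|\xi_k|_\infty\le2(\xi_k^*-\xi_{k-1}^*)$. Thus $\sum_k\E|\xi_k-\xi_k'|_\infty\le4\E\xi_{n-1}^*\le16\delta$. Since $T=\sum_k\xi_k+J_n$, Markov's inequality gives
\begin{equation}\label{eq:trunc}
\Prob(|T-M|_\infty>\epsilon)\le\Prob(4\beta\xi_{n-1}^*>1)+17\delta/\epsilon\le C\delta L/\epsilon .
\end{equation}

\emph{Step 2: completing the covariance.} Let $Z_1,\dots,Z_{n-1}$ be standard Gaussian vectors, independent of each other, of the data and of $Y$. Put
\[
\nu_k=(W_k-V_k')^{1/2}Z_k,\qquad R_k=\sum_{l\le k}(\eta_l+\nu_l),\qquad N=\sum_{k=1}^{n-1}\nu_k+n^{-1/2}Y ,
\]
with $Y$ independent of the data. Apply Lemma \ref{lem:step} conditionally on $(X_1^{k-1},Z_1^{k-1})$, with $x=R_{k-1}$ and $t=1-k/n$. The differences $\E f_{1-k/n}(R_k)-\E f_{1-(k-1)/n}(R_{k-1})$ telescope to $\E f(M+N)-\E f(Y)$. By Lemma \ref{lem:mart}(c) and $\sum_kn^{-1}(1-k/n)^{-1/2}\le2$,
\begin{equation}\label{eq:tele}
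|\E f(M+N)-\E f(Y)|\le C\epsilon^{-2}(\delta L^{3/2}+\Delta L)=C\varpi^3/(\epsilon^2L).
\end{equation}

\emph{Step 3: removing the noise.} The vector $M$ and the matrices $W_k-V_k'$ are functions of the data alone. Hence $(M,N)$ and $(M,-N)$ have the same law. By convexity, $\mu(M)\le\max\{\mu(M+N),\mu(M-N)\}$, and so
\[
\Prob(\mu(M)\ge\epsilon)\le2\,\Prob(\mu(M+N)\ge\epsilon).
\]
Together with \eqref{eq:sandwich}, \eqref{eq:trunc} and \eqref{eq:tele}, this yields
\[
\Prob(\mu(T)>2\epsilon)\le2\,\Prob(\mu(Y)>-\epsilon)+C\varpi^3/(\epsilon^2L)+C\delta L/\epsilon .
\]
Use this with each $a_j$ replaced by $a_j-2\epsilon$, and apply (F1):
\[
\Prob(T\notin A)\le2\,\Prob(Y\notin A)+C\{\epsilon\sqrt L+\varpi^3/(\epsilon^2L)+\delta L/\epsilon\}.
\]
Take $\epsilon=\varpi/\sqrt L$, which is positive because $n^{-1/2}\le2\delta$. Since $\delta L^{3/2}\le\varpi^3$, each term in braces is at most $\varpi$.
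\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:S}]
The rescaled statistic satisfies (S) with $B_n/\sqrt n$ in place of $b$, so $\delta\le B_n/\sqrt n$. Resampling one observation changes each entry of its jackknife covariance matrix by at most $2B_n^2/n$. By (F4) and the maximal inequality for subgaussian variables, $\Delta\le CB_n^2\sqrt{L/n}$. Finally, $B_n\ge1$ because $\sigma_j^2\le nb^2$.
\end{proof}

\subsection{Proof of results in Section \ref{sec:boot}}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
The coverage event is unchanged when the coordinates are rescaled. We may assume $\varpi\le1/2$. Let $v=\varpi^2/L^2$ and $\Omega=\{|\hat\Gamma-\Gamma|_\infty\le v\}$. Then $\Prob(\Omega^c)\le\Delta/v\le\varpi$.

On $\Omega$ we have $1-v\le\hat s_j^2\le1+v$. The vector with entries $\sqrt{1-v}\,T_j^\sharp/\hat s_j$ is then conditionally Gaussian, and its covariance matrix is within $3v$ of $\Gamma$ entrywise. Let $\Psi$ be the distribution function of $|Y|_\infty$. By (F2), applied to each vector joined with its negative,
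\[
\Psi(\sqrt{1-v}\,\hat c_\alpha)\ge1-\alpha-C_1\varpi\quad\text{on }\Omega
\]
for an absolute constant $C_1$. If the right side is not positive, the theorem is trivial. Otherwise let $q$ be the smallest number with $\Psi(q)\ge1-\alpha-C_1\varpi$. On $\Omega$ we have $\hat c_\alpha\hat s_j\ge q$ for all $j$. By Theorem \ref{thm:gauss}, the probability of non-coverage is therefore at most
\[
\Prob(\Omega^c)+\Prob(|T|_\infty>q)\le\varpi+2(\alpha+C_1\varpi)+C\varpi .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
We may assume $\sum_iw_i=0$, so that $T^w=-\sum_iw_iH_i$.

\emph{Part (i).} The first inequality holds because $T$ is the average of the identically distributed vectors $H_i-\theta$. For the second, we construct a reference sample $X'=(X_1',\dots,X_{n-1}')$ such that
\begin{equation}\label{eq:coupling}
\E[\kappa T^w\mid X']=h(X')-\theta .
\end{equation}
Jensen's inequality then completes the proof.

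\emph{Step 1: a random subset.} Consider all ways of drawing a set $I$ with $1\le|I|\le n-1$ jointly with $w$. Each is described by conditional probabilities $q_I(w)$, and it produces a vector $\gamma\in\R^{n-1}$ with entries
\[
\gamma_k=\E[w(I)\one\{|I|=k\}].
\]
Let $\mathcal C$ be the set of these vectors. The families $(q_I)$ form a convex weak$^*$ compact subset of a finite product of $L^\infty$ spaces. Since $w$ is integrable, $\gamma$ depends on $(q_I)$ linearly and weak$^*$ continuously. Thus $\mathcal C$ is convex and compact. Choosing the best $I$ for each $w$ shows that its support function is $G_w$.

By \eqref{eq:kappa}, the linear functional $a\mapsto\kappa^{-1}\sum_ka_k$ is at most $G_w$ on $\mathcal P_r$. By the Hahn--Banach theorem, it has an extension $a\mapsto\gamma^\top a$ that is at most $G_w$ on all of $\R^{n-1}$. Then $\gamma\in\mathcal C$. Hence there is a pair $(w,I)$ such that
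\begin{equation}\label{eq:quad}
\kappa\,\E[w(I)\,a_{|I|}]=\sum_{k=1}^{n-1}a_k\qquad\text{for all }a\in\mathcal P_r .
\end{equation}

\emph{Step 2: the coupling.} Let $X'$ be an iid sample, independent of $(w,I)$. Fill the positions in $I$ by drawing $|I|$ of the $n-1$ entries of $X'$ at random without replacement. Fill the other positions with fresh observations, and call the result $X_1^n$. Given $(w,I)$ it is an iid sample. So it is independent of $w$, and $T^w$ has the required law.

For $0\le k\le n-1$, evaluate $h$ at $k$ entries drawn from $X'$ without replacement and $n-1-k$ fresh observations. Let $P_k$ be the conditional expectation of this value given $X'$. Then $P_0=\theta$ and $P_{n-1}=h(X')$. Given $(X',w,I)$ with $|I|=k$, the mean of $H_i$ is $P_{k-1}$ if $i\in I$ and $P_k$ otherwise. Consequently
\begin{equation}\label{eq:cond}
\E[T^w\mid X',w,I]=w(I)\,(P_{|I|}-P_{|I|-1}).
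\end{equation}
Since $h$ has order $r$,
\[
P_k=\binom{n-1}{r}^{-1}\sum_{s=0}^r\binom ks\binom{n-1-k}{r-s}A_s .
\]
Here $A_s$ is the conditional mean of the kernel at $s$ entries drawn from $X'$ and $r-s$ fresh observations, which does not depend on $k$. So $P_k$ is a polynomial in $k$ of degree at most $r$, and each coordinate of $(P_k-P_{k-1})_{k=1}^{n-1}$ lies in $\mathcal P_r$. Average \eqref{eq:cond} over $(w,I)$ and use \eqref{eq:quad}. This gives $\E[\kappa T^w\mid X']=P_{n-1}-P_0$, which is \eqref{eq:coupling}.

\emph{Part (ii).} Let $a$ attain the maximum in \eqref{eq:kappa}, and let $\chi(k)=a_1+\dots+a_k$, with $\chi(0)=0$. This is a polynomial in $k$ of degree at most $r$. Let the data be uniform on $S=\{1,\dots,m\}$. Index the coordinates by the subsets $y\subset S$ with at most $n$ elements, and define
\[
h_y(x_1,\dots,x_{n-1})=\chi\big(\#\{i:x_i\in y\}\big).
\]
This statistic has order $r$. Indeed, $\chi(k)$ is a linear combination of $\binom k1,\dots,\binom kr$, and $\binom ks$ counts the $s$-subsets of the arguments that lie in $y$.

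Fix $y$, and let $I=\{i\le n:X_i\in y\}$ and $k=|I|$. Then $H_{iy}=\chi(k-\one\{i\in I\})$. Hence $T_y^w=a_kw(I)$ if $1\le k\le n-1$, and $T_y^w=0$ otherwise. It follows that $\E\max_yT_y^w\le G_w(a)$. On the other hand, $y=\{X_1,\dots,X_n\}$ gives $U_y=\chi(n-1)$, while $|\theta_y|\le n^2\max_k|\chi(k)|/m$ for every $y$. Thus
\[
\liminf_{m\to\infty}\E\max_yT_y\ge\chi(n-1)=\kappa\,G_w(a),
\]
which proves the first claim.

Suppose now that $w$ and $-w$ have the same law. Since $w(I^c)=-w(I)$, the reflection $a_k\mapsto a_{n-k}$ preserves $G_w$. It also preserves $\mathcal P_r$ and $\sum_ka_k$. By convexity of $G_w$, we may choose the maximizer with $a_k=a_{n-k}$. Then $|T^w|_\infty\le\max_I|a_{|I|}w(I)|=\max_Ia_{|I|}w(I)$, and the same argument applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pi}]
For the arcsine weights, the set $I$ in \eqref{eq:arcsine} has $w(I)=\sqrt{K(n-K)}$. Hence $G_w(a)\ge\E[a_Kw(I)]=\pi_n^{-1}\sum_ka_k$ for every $a$, so $\kappa_n(w)\le\pi_n$.

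For general weights, take $a_k=\{k(n-k)\}^{-1/2}$. If $|I|=k$, the Cauchy--Schwarz inequality gives
\[
w(I)=\sum_iw_i\Big(\one\{i\in I\}-\frac kn\Big)\le\Big(\frac{k(n-k)}n\sum_iw_i^2\Big)^{1/2}.
\]
If $\E\sum_iw_i^2\le n$, it follows that $G_w(a)\le1$ and $\kappa_n(w)\ge\pi_n$.

The function $\{x(n-x)\}^{-1/2}$ is convex on $(0,n)$ and has integral $\pi$. Its value at $k$ is at most its integral over $[k-1/2,k+1/2]$, so $\pi_n<\pi$. Riemann sums on compact subintervals, after rescaling to $(0,1)$, give $\pi_n\to\pi$. The moment inequality is Theorem \ref{thm:exact}(i) with $\phi=\|\cdot\|^q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:classical}]
For (ii), note that $w(I)=-w(I^c)\le c_0(n-|I|)$. The vector $a_k=1/(n-k)$ then has $G_w(a)\le c_0$ and $\sum_ka_k\ge\log n$. We turn to (i), and write $l=l(k)=\min(k,n-k)$.

\emph{Upper bounds.} Let $\lambda_k=\E\max_{|I|=k}w(I)$. By symmetry, $\lambda_k=\lambda_{n-k}$, and $G_w(a)\le1$ implies $|a_k|\le1/\lambda_k$. Choosing the largest weight in each of $l$ disjoint blocks gives $\lambda_k\ge l\,\E\max_{i\le\lfloor n/l\rfloor}w_i$. Hence $\lambda_k\ge c\,l\sqrt{\log(n/l)}$ always, and $\lambda_k\ge(1-o(1))\,l\sqrt{2\log(n/l)}$ as $n/l\to\infty$. Summing over $k$ gives
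\begin{equation}\label{eq:lam}
\sum_k\frac1{\lambda_k}\le(1+o(1))\sqrt{8\log n},\qquad\sum_{k:\,l(k)\ge n/R}\frac1{\lambda_k}\le C\sqrt{\log R}\quad(R\ge2).
\end{equation}
The first bound is the upper bound for $\kappa_n(w)$. The second, with $R=n$, bounds $\kappa_{n,r}(w)$ when $n\le100r^2$.

Let $n>100r^2$, and let $a_k=p(k)$ with $\deg p<r$ and $G_w(a)\le1$. Put $p^*=\max_{[1,n-1]}|p|$. Markov's inequality for polynomials gives $|p'|\le2r^2p^*/(n-2)$ on this interval. So $|p|\ge p^*/2$ on a subinterval of length $(n-2)/(4r^2)$, which contains at least $n/(8r^2)$ integers. Thus $|a|_1\ge np^*/(16r^2)$. The indices with $l(k)<n/(64r^2)$ therefore carry at most half of $|a|_1$. By \eqref{eq:lam} with $R=64r^2$, we get $|a|_1\le C\sqrt{\log2r}$.

\emph{Lower bounds.} Let $u_k=\{2l^2\log(\ee^2n/l)\}^{-1/2}$. For $|I|=k$, the variable $w(I)$ is centered Gaussian with variance at most $l$. There are at most $(\ee n/l)^l$ such sets. So for $x\ge1$,
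\[
\Prob\Big(\max_{|I|=k}u_kw(I)>x\Big)\le(\ee n/l)^l(\ee^2n/l)^{-x^2l}\le\ee^{-x^2l}.
\]
It follows that $G_w(u)\le C$. It also follows that $u_k'=u_k\one\{l\ge\log n\}$ has $G_w(u')\le1+o(1)$. Since $\sum_ku_k'=(1+o(1))\sqrt{8\log n}$, the asymptotic formula is proved.

For order $r$, take $a_k=\{1-(1-k/n)^r\}/k$, which lies in $\mathcal P_r$. It satisfies
\[
\tfrac12\min(1/k,r/n)\le a_k\le\min(1/k,r/n).
\]
The lower bound gives $\sum_ka_k\ge c\log2r$. Because $x\sqrt{\log(\ee^2n/x)}$ increases on $(0,n]$, the upper bound gives $a_k\le u_k\sqrt{2\log(\ee^2r)}$. The function $G_w$ is increasing on nonnegative vectors, so $G_w(a)\le C\sqrt{\log2r}$. Hence $\kappa_{n,r}(w)\ge c\sqrt{\log2r}$.
\end{proof}

\subsection{Proof of results in Section \ref{sec:apps}}

\begin{proof}[Proof of Corollary \ref{cor:thr}]
Let $Z=|T|_\infty-\pi_n\E_w|T^w|_\infty$. By Theorem \ref{thm:pi}, $\E Z\le0$. Resampling $X_l$ leaves $H_l$ unchanged, so it moves $U=H_l+J_l$ by at most $b$ in the sup-norm. It changes $\pi_n\E_w|T^w|_\infty$ by at most
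\[
b\,\pi_n\E|w|_\infty=b\sum_{k=1}^{n-1}\frac1{\min(k,n-k)}\le b\,(2+2\log n).
\]
The first claim now follows from (F4) and Chernoff's bound. On the event $|T|_\infty\le\tau_*$, every zero entry of $\theta$ is estimated by zero, and every other entry has error at most $2\tau_*$. The spectral norm of a symmetric matrix is at most its largest absolute row sum, which gives the second claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nn}]
Fix $j$. Almost surely there are no ties among the distances. Let $u'$ and $u''$ be the nearest and second nearest neighbors of the point $u$ in the full sample. By Stone's lemma \cite[Corollary 11.1]{dgl}, each point equals $u'$ or $u''$ for at most $\gamma_s$ points $u$, where $\gamma_s$ depends only on $s$. Deleting the point $i$ lowers the number of leave-one-out errors by
\[
D_i=\one\{y_i\ne y_{i'}\}+\sum_{u:\,u'=i}\big(\one\{y_u\ne y_i\}-\one\{y_u\ne y_{u''}\}\big),
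\]
and $J_{ij}=(D_i-\bar D)/(n-1)$. Clearly $|D_i|\le1+\gamma_s$. Each $u$ contributes to the vector $D$ a term of $\ell^1$ norm at most $2$, determined by $(u,u',u'')$ and their labels. Resampling one observation affects at most $1+2\gamma_s$ of these terms. Hence (S) holds with $b=C\gamma_s/n$.

Given the features, $(n-1)H_{nj}$ is a multilinear quadratic polynomial in independent labels, because $\one\{y_u\ne y_v\}=y_u+y_v-2y_uy_v$. At least $(n-1)/2$ distinct products $y_uy_v$ occur, each with a coefficient of absolute value at least $2$. By orthogonality of centered products and the Efron--Stein inequality \cite{es},
\[
\E\hat\Gamma_{jj}\ge\Var(H_{nj})\ge\frac{2\rho^2(1-\rho)^2}{n-1}.
\]
So $B_n$ is bounded in terms of $s$ and $\rho$. The result follows from Proposition \ref{prop:S} and Theorem \ref{thm:cover} with $\alpha/2$ in place of $\alpha$.
\end{proof}

\end{document}
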